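# Probably Approximately Correct Learning in Stochastic Games with Arbitrary Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of a discounted reward in a turn-based stochastic game when the play must satisfy a linear temporal logic (LTL) formula with probability one. Wen and Topcu gave a probably approximately correct (PAC) algorithm for formulas that have a deterministic Büchi automaton. We give one for every LTL formula and, more generally, every ω-regular specification. With high probability it is within $\varepsilon$ of a benchmark at all but $\tilde O(m/(\varepsilon^2(1-\gamma)^3))$ steps, where $m$ counts the transitions of the game. This bound does not depend on the specification, and we match it with a lower bound up to logarithms. For Büchi specifications the benchmark is the optimal value. For other specifications some loss can be unavoidable. In Markov decision processes we concede only the loss that a fully informed controller must concede. In games we also allow for environment moves that are never revealed, and we prove that some such allowance is necessary.

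## 1 Introduction

A controller that learns while it operates is often given two requirements: a logical specification that must hold, and a discounted reward that should be large. Wen and Topcu [2016] showed that both can be met if the specification is a deterministic Büchi automaton (DBA). Their learner uses almost-sure winning strategies and is $\varepsilon$-optimal outside a number of steps polynomial in the size of the product of the game and the automaton.

This excludes stability ($\Diamond\Box a$) and assume-guarantee fairness ($\Box\Diamond a\to\Box\Diamond b$), for a substantial reason. A Büchi condition can be met by deviating rarely from optimal play, whereas a stability condition can force the controller to give up a profitable action forever. The controller must decide what to give up, and a learner must do so without having seen the whole game. In addition, the automaton can be doubly exponential in the formula, so a bound polynomial in the product can be very large.

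In this paper we remove both the restriction to DBAs and the dependence on the automaton. We define the *price* of a specification as the least suboptimality that a fully informed winning controller can maintain eventually, with positive probability. We show that a controller with few memory states can maintain it, up to $\varepsilon$, after every history. From this we obtain a learner for all ω-regular specifications with $\tilde O(m/(\varepsilon^2(1-\gamma)^3))$ mistakes (Theorem 1). For DBAs the price is zero and our strategies are memoryless, so the earlier theorem is a special case. Section 5 gives the lower bounds.

**Related work** For known Rabin games, Wen and Topcu [2015] construct winning strategies that are $\varepsilon$-optimal at the start of the play, and characterize when memoryless ones exist for every $\varepsilon$. Hahn *et al.* [2023] learn discounted rewards under ω-regular constraints in Markov decision processes (MDPs), with value measured at the initial state. Křetínský *et al.* [2018] learn mean payoff under parity constraints in MDPs, given a lower bound on the transition probabilities. Learning the probability of satisfaction [Fu and Topcu, 2014; Asadi *et al.*, 2026] is a different problem. We know of no earlier bound on the number of suboptimal steps for discounted reward under general LTL constraints, even in MDPs. For unconstrained MDPs, cubic dependence on the horizon is due to Lattimore and Hutter [2012]. For small $\varepsilon$, Zhang *et al.* [2021] obtain it with the number of state-action pairs in place of $m$. We show that this replacement is impossible under constraints.

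Several of our tools are borrowed. The recursion follows the pattern of [Zielonka, 1998; Chatterjee *et al.*, 2014]. Mixing greedy and winning actions comes from [Wen and Topcu, 2016], and optimism with doubling counts from [Jaksch *et al.*, 2010]. Samples are shared across automaton states as in [Bourel *et al.*, 2023; Lin and Zhang, 2024]. The variance argument builds on [Lattimore and Hutter, 2012; Wang *et al.*, 2024].

## 2 Preliminaries

An *arena* has finitely many labeled states, each owned by the system or the environment. Each available state-action pair $z$ has a transition distribution $T(z)$ with support $E(z)$, and rewards $R(z,y)\in[0,1]$ for $y\in E(z)$. Let $m=\sum_z|E(z)|$. The arena is an MDP if the environment never has a choice. We fix a discount factor $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$.

The specification is a deterministic parity automaton over the labels. It accepts when the largest priority seen infinitely often is even. Every ω-regular language, and hence every LTL formula, has such an automaton. Let $k$ be its number of odd priorities. A DBA is the case of priorities 1 and 2. In the usual product, each pair $(s,a)$ lies over an arena pair $z$ and has one successor $s_y$ for each $y\in E(z)$.

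Strategies may be randomized and history dependent. The system may have a countable memory with random updates. A *history* $h_t$ records the play and the memory up to the state $s_t$, and the environment sees all of it.

**The Almost-Sure Winning Objective** A system strategy is *winning from $s$* if the play from $s$ is accepted with probability one against every environment. The set $S$ of product states that admit such a strategy can be computed from the supports alone [Chatterjee *et al.*, 2003]. The environment cannot leave $S$, and a winning strategy never uses an action that might leave it. Let $G$ be the product restricted to $S$, with those actions removed, and let $n=|S|$. All play takes place in $G$.

**The Discounted-Sum Objective** For a function $V$ on states, put
$$Q(s,a,V)=\sum_{y\in E(z)} T(z)(y)\,\big(R(z,y)+\gamma V(s_y)\big).$$
The optimal value $V^*$ is the unique solution of $V(s)=\max_aQ(s,a,V)$ at system states and $V(s)=\min_aQ(s,a,V)$ at environment states. It is also the supremum of the values of winning strategies, since one can play optimally for a long time and then switch to winning.

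For given strategies of both players, let $r_t$ be the reward at step $t$ and
$$J_t=\mathbb E\Big[\sum_{u\ge t}\gamma^{u-t}r_u\,\Big|\,h_t\Big].$$
For a system strategy $\sigma$, let $v_\sigma(h_t)$ be the infimum of this expectation over the environment's continuations. In an MDP the two quantities coincide.

## 3 Problem Formulation

We keep the information model of [Wen and Topcu, 2016], with rewards rescaled to $[0,1]$.

**Assumption 1.** *States, actions and received rewards are observed, and the initial state lies in $S$.*

**Assumption 2.** *The system is given the automaton, the labels and the supports $E(z)$, but neither $T$ nor $R$.*

Beyond DBAs, even a fully informed controller may be unable to stay near $V^*$ (Proposition 1). The next definition measures the shortfall under a very weak demand on that controller.

**Definition 1.** The *price* $g(s)$ is the infimum of the $\theta\ge0$ for which some strategy $\sigma$, winning from $s$, has the following property. Against every environment, with positive probability, $v_\sigma(h_t)\ge V^*(s_t)-\theta$ for all sufficiently large $t$.

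Thus in an MDP, if $\theta<g(s)$, every winning strategy from $s$ almost surely has infinitely many steps with $J_t<V^*(s_t)-\theta$.

In games there is a second obstacle. The environment may never play the moves that determine $V^*$, and then $V^*-g$ need not be learnable (Proposition 2). A *variant* $G'$ of $G$ adds nonnegative constants to the rewards of environment pairs, leaving at least one pair unchanged at each environment state. The environment can make $G$ and $G'$ indistinguishable forever. In a variant, optimal and worst-case values still lie in $[0,H]$.

**Definition 2.** The *sustainable value* is
$$V^\circ(s)=\inf_{G'}\big(V^*_{G'}(s)-g_{G'}(s)\big),$$
where $G'$ ranges over the variants of $G$.

We always have $V^\circ\ge V^*-\sup_{G'}g_{G'}$. An MDP is its own only variant, so there $V^\circ=V^*-g$. For DBAs we will see that $V^\circ=V^*$.

**Problem 1.** *Given $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, design a learner with two properties against every environment. Its play satisfies the specification almost surely. With probability at least $1-\delta$, few steps have $J_t<V^\circ(s_t)-\varepsilon$.*

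This is the mistake criterion of Kakade [2003]. As in R-max [Brafman and Tennenholtz, 2003], reward is measured against the environment actually faced, which may be adaptive and may know the game.

## 4 Main Approach

The learner normally plays an optimistic strategy. With small probability it commits to a subgame, inside which it may commit further. It abandons a commitment when the environment leaves the subgame. We first show that suitable trees of commitments are winning. We then show how to find good ones, and finally bound the cost of learning.

Set $p=1/\lceil 32H^2/\varepsilon\rceil$, $\xi=pH$ and $\Xi=\{0,\xi,2\xi,\dots,H\}$. Note that $\xi\le\varepsilon/(32H)\le1/32$.

**Subgames** For a set $X$ of pairs of $G$, let $S(X)$ be its set of states and $X(s)$ its set of actions at $s$. We call $X$ a *subgame* if all successors of its pairs lie in $S(X)$. A subgame $Y\subseteq X$ is

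- a *trap* of $X$ if $Y(s)=X(s)$ at all system states of $Y$;
- a *haven* of $X$ if $Y(s)=X(s)$ at all environment states of $Y$.

Both notions are transitive and closed under unions. We write $\mathrm{Trap}(X,P)$ and $\mathrm{Haven}(X,P)$ for the largest trap and haven of $X$ with no state in $P$. We write $\mathrm{Top}(X)$ for the states of largest priority in $S(X)$, and call $X$ even or odd according to that priority.

An *estimate* is a function $\bar Q(s,a,V)\in\Xi$, defined for $0\le V\le H$, that is monotone in $V$ and depends only on the values of $V$ at successors of $(s,a)$. It is *optimistic* if $\bar Q\ge Q$. Let $B_XV(s)$ be the maximum of $\bar Q(s,a,V)$ over $a\in X(s)$ at system states, and the minimum at environment states.

Given a *cap* $c:S(X)\to\Xi$, repeat $c\leftarrow\min(c,B_Xc)$ until nothing changes, and call the result $\mathrm{Val}(X,c)$. This takes at most $n/p+1$ rounds. The result $V$ satisfies $V\le c$ and $V\le B_XV$.

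**Plans** A *plan* is a finite tree. Each node $\nu$ has a subgame $X_\nu$, a function $V_\nu:S(X_\nu)\to\Xi$ with $V_\nu\le B_{X_\nu}V_\nu$, and a chain $Y_0\supset Y_1\supset\dots\supset\emptyset$ of traps of $X_\nu$. The chain satisfies $Y_{i+1}=\mathrm{Trap}(Y_i,P_i)$, and each *layer* $i$ is of one of two kinds.

- In an *even layer*, $Y_i$ is even and $P_i=\mathrm{Top}(Y_i)$.
- In a *commitment layer*, $P_i=S(D_i)$ for a nonempty haven $D_i$ of $Y_i$. The node then has a child with subgame $D_i$ whose function is at most $V_\nu$.

The root has subgame $G$. At every other node, $Y_0=X_\nu$. Distinct children of a node have disjoint state sets.

To *execute* a plan, the system keeps a node in memory, initially the root. A step from node $\nu$ and state $s$ goes as follows.

1. At a system state, it plays a maximizer of $\bar Q(s,a,V_\nu)$ over $X_\nu(s)$ with probability $1-p$, and otherwise a uniformly random action of $X_\nu(s)$. At an environment state, it observes the action $a$ and moves to the nearest ancestor, possibly $\nu$ itself, whose subgame contains $(s,a)$. The node now held is called *active*.
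2. If the next state belongs to a child of the active node, the memory descends to that child with probability $p$.

**Lemma 1.** *When a plan is executed against any environment, almost surely the parity condition holds or some pair outside the root's $Y_0$ is played infinitely often.*

*Proof.* Suppose the second alternative fails. Let $\nu$ be a shallowest node that is active infinitely often. Eventually the memory stays in the subtree of $\nu$, because leaving it makes a proper ancestor active. Let $I$ be the set of pairs played infinitely often with $\nu$ active.

By the conditional Borel–Cantelli lemma, we may assume that every random choice made infinitely often in the same situation produces each of its possible outcomes infinitely often. Every successor of a pair in $I$ is then visited infinitely often with memory $\nu$. If it is a system state, all its pairs in $X_\nu$ belong to $I$. If it is an environment state, at least one does. So $I$ is a nonempty trap of $X_\nu$, and it is contained in the first trap of the chain of $\nu$.

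Take the largest $i$ with $I\subseteq Y_i$. Then $S(I)$ meets $P_i$, since otherwise $I\subseteq Y_{i+1}$.

Suppose layer $i$ is a commitment layer. A state of $D_i$ is visited infinitely often, with memory either $\nu$ or in the subtree of $D_i$. Each late visit with memory $\nu$ follows a chance to descend, so the memory is in that subtree infinitely often. It also leaves infinitely often, because $\nu$ is active infinitely often. Hence $I$ contains an environment pair $(s,a)\notin D_i$ with $s\in S(D_i)$. This is impossible, as $I\subseteq Y_i$ and $D_i$ is a haven of $Y_i$.

So layer $i$ is even, and the top priority of $Y_i$ occurs infinitely often. A child $D_j$ that is entered infinitely often shares a state with $I$. This forces $j\ge i$, so $D_j\subseteq Y_i$. All states visited infinitely often therefore lie in $S(Y_i)$, and the parity condition holds. ∎

**Finding Commitments** Algorithm 1 searches for a commitment whose values stay above a *floor* $b:S\to\mathbb R$.

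**Algorithm 1** Solve

```
function Solve(X, c, b)
  while X ≠ ∅ do
    V ← Val(X, c);  P ← {s ∈ S(X) : V(s) < b(s)}
    if P = ∅ then
      Y ← X; start an empty list of layers
      while Y ≠ ∅ do
        if Y is even then
          add an even layer;  Y ← Trap(Y, Top(Y))
        else
          D ← Solve(Haven(Y, Top(Y)), V, b)
          if D = ∅ then leave the inner loop
          add a commitment layer with child D;  Y ← Trap(Y, S(D))
      if Y = ∅ then return X, with V and the layers
      P ← S(Y)
    X ← Haven(X, P)
  return ∅
```

By construction, a nonempty output is a haven of the input, and all functions in its tree lie between $b$ and $c$. The next lemma shows that this restricted search competes with arbitrary strategies. An *$X$-environment* is one that chooses from $X(s)$ at each of its states $s\in S(X)$.

**Lemma 2.** *Let $\bar Q$ be optimistic and let $Y$ be an odd trap of $G$. Let $G'$ be a variant that agrees with $G$ on $Y$, and let $c\ge V^*_{G'}$ be a cap on $S(Y)$. Suppose $\sigma$ is winning from a state of $Y$, and write $v$ for $v_\sigma$ in $G'$. Suppose that against every $Y$-environment, with positive probability, $v(h_t)\ge b(s_t)$ for all large $t$. Then $\mathrm{Solve}(\mathrm{Haven}(Y,\mathrm{Top}(Y)),c,b)\ne\emptyset$.*

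*Proof.* We consider only histories that $\sigma$ can generate from the given state, and only subgames $X\subseteq Y$. The strategy remains winning after each such history.

For a cap $f$ on $S(X)$ and $\zeta>0$, a *failure* is a time $t$ at which
$$(s_t,a_t)\notin X\quad\text{or}\quad v(h_t)\notin[\,b(s_t),\,f(s_t)+\zeta\,].$$
Let $\mathrm{risk}_\zeta(h)$ be the supremum, over $X$-environments, of the probability of a failure at $h$ or later.

A sequence of histories *fits* $(X,f)$ if $\mathrm{risk}_\zeta$ tends to zero along it for every $\zeta>0$. We call $(X,f)$ *feasible* if some sequence fits it. In that case $X\neq\emptyset$. A sequence *avoids* a set $Z$ of histories if the supremum over $X$-environments of the probability of being in $Z$, now or later, tends to zero along it. We identify a set of states with the histories that end in it. We need five facts.

*(a) If no sequence from $Z$ fits $(X,f)$, then every fitting sequence avoids $Z$.*

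There is $\zeta>0$ with $\mathrm{risk}_\zeta\ge\zeta$ on $Z$. Otherwise, histories of $Z$ with $\mathrm{risk}_{1/j}<1/j$ would form a fitting sequence. The environment can switch strategies on first reaching $Z$, so from $h$ it reaches $Z$ with probability at most $\mathrm{risk}_\zeta(h)/\zeta$.

*(b) A sequence that fits $(X,f)$ and avoids a set $P$ of states also fits $(\mathrm{Haven}(X,P),f)$.*

The haven is obtained by deletions. First delete the states of $P$. Then repeatedly delete pairs with a deleted successor, environment states with a deleted pair, and system states with no remaining pair. The remaining pairs at the remaining states form the haven.

Let $\eta$ be the least positive transition probability. From a deleted state or pair, the environment can follow the deletion order backwards. With probability at least $\eta^n$, the play then visits $P$ or uses a pair outside $X$. By the switching argument of (a), the probability of ever meeting a deleted state or pair tends to zero, uniformly over $X$-environments. Until that happens, an environment for the haven is an $X$-environment and the play stays in the haven.

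*(c) A sequence that fits $(X,f)$ also fits $(X,\mathrm{Val}(X,f))$.*

Let $h$ end in $s\in S(X)$, and let $h'$ be the next history. At a system state, $v(h)=\mathbb E[r+\gamma v(h')]$. At an environment state, $v(h)\le\mathbb E[r+\gamma v(h')]$ under an action attaining $B_Xf(s)$. The pairs involved have the same rewards in $G$ and $G'$, so $r+\gamma v(h')\le H$. By optimism, for every $\zeta'>0$,
$$v(h)\le B_Xf(s)+\zeta'+H\,\mathrm{risk}_{\zeta'}(h).$$
So for fixed $\zeta>0$, no sequence of histories with $v>B_Xf+\zeta$ fits, and by (a) these histories are avoided. The given sequence therefore fits $(X,\min(f,B_Xf))$. Finitely many repetitions prove the claim.

*(d) If $X'$ is a trap of $X$, a sequence that ends in $S(X')$ and fits $(X,f)$ also fits $(X',f)$.*

Under an $X'$-environment, the play stays in $X'$ until the system uses a pair outside $X$.

*(e) If $X$ is odd and $(X,f)$ is feasible, then $(\mathrm{Haven}(X,\mathrm{Top}(X)),f)$ is feasible.*

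By (b), it suffices to find a fitting sequence that avoids $\mathrm{Top}(X)$. Suppose there is none. Then there is $\zeta>0$ such that, from every history outside $Z=\{\mathrm{risk}_\zeta\ge\zeta\}$, some $X$-environment visits $\mathrm{Top}(X)$ with probability at least $\zeta/2$ by a finite deadline. Let the environment repeat such attempts, each lasting at least one step. Almost surely the play reaches $Z$ or visits $\mathrm{Top}(X)$ infinitely often. Start far along a fitting sequence, which avoids $Z$ by (a). With positive probability the play never reaches $Z$ and never leaves $X$. It then violates the parity condition, a contradiction.

We now show that Solve returns a nonempty subgame on every feasible input $(X,f)$, by induction on $|S(X)|$. It is enough to show that a pass of the outer loop that does not return preserves feasibility, since $X$ shrinks in each such pass. By (c), $(X,V)$ is feasible. We claim that no sequence ending in the removed set $P$ fits $(X,V)$.

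- If $P=\{V<b\}$, the interval in the definition of failure is empty on $P$ for small $\zeta$.
- Otherwise $P=S(X')$, where $X'$ is the odd trap at which the inner loop stopped. The recursive call returned $\emptyset$, so its input is infeasible by induction. By (e), $(X',V)$ is infeasible, and (d) gives the claim.

By (a) and (b), $\mathrm{Haven}(X,P)$ is feasible with cap $V$, and hence with cap $f\ge V$.

By (e), it remains to show that $(Y,c)$ is feasible. If it is not, then $\mathrm{risk}_\zeta\ge\zeta$ at all histories for some $\zeta>0$. Under a $Y$-environment, a play starting in $S(Y)$ stays in $Y$, and $v\le V^*_{G'}\le c$. So a failure means $v(h_t)<b(s_t)$. Repeated attempts as in (e) produce infinitely many such times almost surely, contrary to the hypothesis. ∎

**The Estimate** Let $\ell$ be the least positive integer with $2^{\ell-1}\ge36mp^{-2}\ln(4m\ell/\delta)$. Put $K=2^{\ell-1}$ and $L=\ln(4m\ell/\delta)$. Both $\ell$ and $L$ are $O(\log\frac{2mH^2}{\varepsilon\delta})$.

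Statistics are kept for arena pairs. Let $n_z$ be the largest power of two that exceeds neither $K$ nor the number of plays of $z$, with $n_z=0$ before the first play. We call $z$, and every pair of $G$ over it, *known* if $n_z=K$.

Let $\hat T(z)$ be the empirical distribution of the first $n_z$ samples. Let $\bar R(z,y)$ be $R(z,y)$ if $y$ occurs among them, and 1 otherwise. Let $\mathcal C_z$ consist of the distributions $\pi$ on $E(z)$ with
$$\Big|\sqrt{\pi(y)}-\sqrt{\hat T(z)(y)}\Big|\le\sqrt{L/n_z}\quad\text{for all }y,$$
with no constraint if $n_z=0$. Our estimate is
$$\bar Q(s,a,V)=\max_{\pi\in\mathcal C_z}\sum_y\pi(y)\big(\bar R(z,y)+\gamma V(s_y)\big),\quad\text{rounded up to }\Xi.$$
The constraints are intervals, so the maximum is found by sorting. The estimate is *valid* if $T(z)\in\mathcal C_z$ for all $z$. Put $\alpha_z=0$ if $z$ is known, and $\alpha_z=\min\{1,4|E(z)|L/n_z\}$ otherwise.

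**Lemma 3.** *With probability at least $1-\delta/2$, the estimate is valid at all times. A valid estimate satisfies*
$$0\le\bar Q(s,a,V)-Q(s,a,V)\le2\xi+2\sqrt{\alpha_z w}+2H\alpha_z\tag{1}$$
*for all $0\le V\le H$, where $w$ is the variance of $\phi(y)=R(z,y)+\gamma V(s_y)$ under $T(z)$.*

*Proof.* The successive outcomes of each $z$ may be drawn independently in advance. Binary relative entropy satisfies $\mathrm{kl}(x,x')\ge(\sqrt x-\sqrt{x'})^2$. By Chernoff's bound, $T(z)$ violates a given constraint at a given sample size with probability at most $2e^{-L}$. There are $m$ constraints and $\ell$ sample sizes, which proves the first claim.

The lower bound in (1) is immediate, and the upper bound is trivial if $\alpha_z=1$. Otherwise let $\alpha=4|E(z)|L/n_z$, write $T$ for $T(z)$, and take $\pi\in\mathcal C_z$. Then $\sum_y(\sqrt\pi-\sqrt T)^2\le\alpha$. Multiply the identity
$$\pi-T=2\sqrt T(\sqrt\pi-\sqrt T)+(\sqrt\pi-\sqrt T)^2$$
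by $\phi-\mathbb E_T\phi$ and sum over $y$. Cauchy–Schwarz gives $\mathbb E_\pi\phi-\mathbb E_T\phi\le2\sqrt{\alpha w}+H\alpha$. Unseen successors have $\pi$-mass at most $\alpha$, so using $\bar R$ adds at most $\alpha$. Rounding adds at most $\xi$. This proves (1) for pairs that are not known. For known pairs, $\alpha\le p^2/9$ and $w\le H^2/4$, so $2\sqrt{\alpha w}+2H\alpha\le3H\sqrt\alpha\le\xi$. ∎

**The Learner** Algorithm 2 commits only inside traps all of whose pairs are known. Elsewhere the system has a positive chance of obtaining a new sample whatever the environment does, so commitment can wait.

**Algorithm 2** Learner for Problem 1

```
compute G
repeat forever
  form the estimate Q̄;  V̄ ← Val(G, H)
  Y ← Y₀ ← the largest trap of G consisting of known pairs
  create a root with subgame G and function V̄
  while Y ≠ ∅ do
    if Y is even then
      add an even layer;  Y ← Trap(Y, Top(Y))
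    else
      find the least θ ∈ {0, ε/4, 2ε/4, ...} for which
          D = Solve(Haven(Y, Top(Y)), V̄, V̄ − θ) is nonempty
      add a commitment layer with child D;  Y ← Trap(Y, S(D))
  execute the plan from its root until some n_z changes
```

**Lemma 4.** *Each planning phase terminates within $n^{2k}\,\mathrm{poly}(n,m,H,1/\varepsilon)$ arithmetic operations and produces a plan of depth at most $k$. If the estimate is valid, there is a variant $G'$ such that every node satisfies*
$$V_\nu\ge V^*_{G'}-g_{G'}-\varepsilon/2\quad\text{on }S(X_\nu).$$

*Proof.* When $\theta\ge H$, the floor is nonpositive and the test $V(s)<b(s)$ never succeeds. The subgame returned by Solve is then independent of the estimate and the cap. It is nonempty by Lemma 2, applied with $\bar Q\equiv H$, $c\equiv H$, $G'=G$ and any winning strategy. So the search for $\theta$ ends.

Each call of Solve makes at most $n^2$ recursive calls, and each descent in the tree eliminates an odd priority. This gives the bounds on time and depth.

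Now let the estimate be valid. The iteration defining $\bar V$ starts from the largest possible function, so monotonicity gives $\bar V=B_G\bar V$. Let $F$ be the set of environment pairs outside $Y_0$ at states of $Y_0$. Let $V'$ solve the true optimality equations with $Q(s,a,\cdot)$ replaced, for $(s,a)\in F$, by the constant $\bar Q(s,a,\bar V)$. These equations define a monotone contraction. By optimism it maps $\bar V$ to a function at most $\bar V$, so $V'\le\bar V$.

Add $\bar Q(s,a,\bar V)-Q(s,a,V')\ge0$ to the rewards of each pair in $F$. The result is a variant $G'$ that agrees with $G$ on $Y_0$ and has $V^*_{G'}=V'$. This proves the claim at the root.

Let $d=\max_{S(Y_0)}(\bar V-V')$. At states of $Y_0$, the terms defining $\bar V$ and $V'$ agree on $F$. On $Y_0$ they differ by at most $2\xi+\gamma d$, by (1). Hence $d\le2\xi H\le\varepsilon/16$.

Consider a commitment layer of the root with trap $Y$, and any $s\in S(Y)$. If $\theta>g_{G'}(s)+\varepsilon/16$, then
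$$\bar V-\theta\le V^*_{G'}-(\theta-\varepsilon/16)\quad\text{on }S(Y),$$
and Definition 1 supplies a strategy to which Lemma 2 applies. The chosen $\theta$ is therefore at most $g_{G'}(s)+\varepsilon/16+\varepsilon/4$. Every node under this layer has $V_\nu\ge\bar V-\theta\ge V^*_{G'}-\theta$, which completes the proof. ∎

It remains to show that the learner collects what its plans promise. Let $U_t=V_\nu(s_t)$, where $\nu$ is the node in memory at the start of step $t$. Call $t$ *bad* if the current estimate is valid and $J_t<U_t-\varepsilon/2$.

**Lemma 5.** *Against every environment, with probability at least $1-\delta/2$, the number of bad times is at most*
$$N=\big\lceil5280\,mL\ell H^3/\varepsilon^2\big\rceil\,\big\lceil\log_2(2/\delta)\big\rceil.$$

*Proof.* At step $u$, let $f_u$ be the function of the active node, and put $\phi_u=r_u+\gamma f_u(s_{u+1})$. Let $\mu_u$ and $w_u$ be the mean and variance of $\phi_u$ given $h_u$ and $a_u$. Let $\alpha_u$ be the current $\alpha_z$ of the pair played. Let $\chi_u$ indicate that step $u$ triggers replanning. Put
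$$e_u=2\sqrt{\alpha_uw_u}+2H\alpha_u,\qquad\Delta_u=\max\{U_u-\mu_u,0\}.$$

Fix a history $h_t$ with a valid estimate. For a bounded process $Z$, define
$$\langle Z\rangle=\mathbb E\Big[\sum_{u\ge t}\gamma^{u-t}Z_u\prod_{i=t}^{u-1}(1-\chi_i)\,\Big|\,h_t\Big].$$
Only steps under the current plan contribute, so (1) applies to all of them. Also $\langle1\rangle\le H$, $\langle\chi\rangle\le1$ and $\langle r\rangle\le J_t$.

At environment steps and greedy system steps, $U_u\le f_u(s_u)\le\bar Q(s_u,a_u,f_u)$. Any other step has conditional probability at most $p$ and has $\Delta_u\le H$. Therefore
$$\langle\Delta\rangle\le3\xi H+\langle e\rangle.\tag{2}$$
We have $U_{u+1}=f_u(s_{u+1})$ unless the learner replans or descends, and a descent has probability at most $p$. Moreover, $\langle U_u^j-\gamma(1-\chi_u)U_{u+1}^j\rangle$ telescopes to $U_t^j$. So for the powers $j=1,2$,
$$\big\langle\gamma f_u(s_{u+1})^j-U_u^j\big\rangle\le-U_t^j+H^j\big(\xi+\langle\chi\rangle\big).\tag{3}$$
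Combining $U_u\le\mu_u+\Delta_u$ and $\langle\mu\rangle=\langle\phi\rangle$ with (2) and the case $j=1$ gives
$$U_t-J_t\le\langle e\rangle+4\xi H+H\langle\chi\rangle.\tag{4}$$

Next, $\phi_u^2\le2H+\gamma f_u(s_{u+1})^2$ and $\mu_u^2\ge U_u^2-2H\Delta_u$. By (2) and the case $j=2$,
$$\langle w\rangle=\langle\phi^2-\mu^2\rangle\le(3+7\xi)H^2+2H\langle e\rangle\le4H^2+2H\langle e\rangle.$$
Use $2\sqrt{\alpha w}\le\lambda w+\alpha/\lambda$ with $\lambda=\varepsilon/(64H^2)$. Since $\varepsilon\le H$,
$$\langle e\rangle\le\frac\varepsilon{16}+\frac{\langle e\rangle}{32}+\frac{66H^2}\varepsilon\langle\alpha\rangle.$$
Solving for $\langle e\rangle$ and substituting into (4), where $4\xi H\le\varepsilon/8$, yields
$$U_t-J_t\le\frac\varepsilon4+\frac{132H^2}\varepsilon\langle\alpha+\chi\rangle.\tag{5}$$
Consequently every bad time satisfies
$$\mathbb E\Big[\sum_{u\ge t}\gamma^{u-t}(\alpha_u+\chi_u)\,\Big|\,h_t\Big]>\frac{\varepsilon^2}{528H^2}.\tag{6}$$

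A pair $z$ is played at most once with $n_z=0$, and at most $2^i$ times with $n_z=2^i<K$. It triggers at most $\ell$ replannings. Hence $\sum_u(\alpha_u+\chi_u)\le5mL\ell$ on every play.

Summing (6) over $t$ shows that, after any history, the expected number of remaining bad times is at most $N_0=2640\,mL\ell H^3/\varepsilon^2$. By Markov's inequality, each further block of $\lceil2N_0\rceil$ bad times is completed with conditional probability at most $1/2$. Taking $\lceil\log_2(2/\delta)\rceil$ blocks proves the lemma. ∎

**Theorem 1.** *For every arena and ω-regular specification satisfying Assumptions 1 and 2, every $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, and every environment, Algorithm 2 has the following properties.*

1. *Its play satisfies the specification with probability one.*
2. *With probability at least $1-\delta$, the inequality $J_t\ge V^\circ(s_t)-\varepsilon$ holds at all but*
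$$N=O\Big(\frac m{\varepsilon^2(1-\gamma)^3}\log^3\frac{2m}{\varepsilon\delta(1-\gamma)^2}\Big)$$
*steps. The constant is absolute.*
3. *It replans at most $m\ell$ times. Each plan is computed in $n^{2k}\,\mathrm{poly}(n,m,H,1/\varepsilon)$ operations and executed with at most $k+1$ memory states in $G$.*
4. *For a DBA, $V^\circ=V^*$, and every plan is executed as a memoryless winning strategy. For an MDP, $V^\circ=V^*-g$.*

*Proof.* Each $n_z$ changes at most $\ell$ times. A node is determined by its depth and the current state. With Lemma 4, this proves part 3.

In particular there is a last plan. Every pair played infinitely often is known when that plan is computed. Suppose the root is active infinitely often. As in the proof of Lemma 1, the pairs played infinitely often with the root active almost surely form a trap of $G$. They are known, so they lie in the root's $Y_0$. Pairs played with any other node active lie in that trap by construction. So in all cases pairs outside it are played only finitely often, and Lemma 1 gives the parity condition. Formally, we apply this argument to each of the countably many histories at which a plan is computed, on the event that no replanning follows. Validity of the estimate is not used, so part 1 holds with probability one.

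With probability at least $1-\delta$, the events of Lemmas 3 and 5 both hold. Lemma 4 then gives $U_t\ge V^\circ(s_t)-\varepsilon/2$ at all times, and $J_t\ge U_t-\varepsilon/2$ at all but $N$ times. This proves part 2.

For a DBA, every nonempty trap of $G$ is even, since otherwise the environment could keep the play away from accepting states forever. So each plan is a single node, and its execution is memoryless. In a Büchi game restricted to its almost-sure winning region, every memoryless strategy that gives positive probability to all actions is winning [Wen and Topcu, 2016, Lemma 1].

In any variant, mixing an optimal action with weight $p'$ of the uniform distribution is therefore winning, and it loses at most $p'H^2$ after every history. Letting $p'\to0$ gives $g_{G'}=0$. Since $V^*_{G'}\ge V^*$, with equality for $G'=G$, we get $V^\circ=V^*$. The statement about MDPs was noted in Section 3. ∎

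The same construction shows that the weak demand in Definition 1 can be met in a strong form.

**Corollary 1.** *In a known game, for every $\varepsilon\in(0,H]$ there is a strategy $\sigma$ with $k+1$ memory states that is winning from all of $S$ and satisfies $v_\sigma(h_t)\ge V^*(s_t)-g(s_t)-\varepsilon$ after every history.*

*Proof.* Let $\bar Q$ be $Q$ rounded up to $\Xi$, declare all pairs known, and compute one plan. Then $Y_0=G$, so the plan is winning by Lemma 1, and the variant in Lemma 4 is $G$ itself. Inequality (5) holds against every environment with $\alpha=\chi=0$. ∎

One may also forbid descents before any chosen time $t_0$. The proofs are unchanged, and a valid estimate gives $U_t=\bar V(s_t)\ge V^*(s_t)$ for $t<t_0$. So for every specification, part 2 holds with $V^*$ as the benchmark on any prescribed initial period, with the same $N$.

## 5 Examples

Three families of examples show why the benchmark and the bound take the form they do.

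**The Price Cannot Be Omitted** The first family shows that DBAs are exactly the specifications for which $V^*$ is always an attainable benchmark.

**Proposition 1.** *For every ω-regular language that no DBA recognizes, there is a deterministic MDP whose initial state is winning and has price at least 1.*

*Proof.* A *loop* of a deterministic automaton is the set of states of a reachable closed walk. By the theorem of Landweber [1969], the language has a DBA if and only if every loop containing an accepting loop is accepting. So there is an accepting loop inside a rejecting one. Choose a word $u$ leading to a state of the smaller loop, and words $u_1,u_2$ that traverse the smaller and the larger loop from that state. Replacing $u_2$ by $u_1u_2$, we may assume that they have the same first letter.

Let the arena spell $u$ and then reach a hub, where the system chooses between cycles spelling $u_1$ and $u_2$. Choosing $u_2$ pays 1, and all other rewards are 0. A play is accepted exactly when it chooses $u_2$ finitely often. Under a winning strategy the remaining return is eventually zero, so $J_t\to0$ almost surely, by dominated convergence for conditional expectations. But $V^*\ge1$ at the hub, which is visited infinitely often. ∎

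**Unrevealed Moves** In games, a learner cannot always match Corollary 1.

**Proposition 2.** *There are two games with the same graph, the specification $\Diamond\Box\neg\mathit{bad}$, and $g\equiv0$, with the following property. For every learner that is winning in both and every $\varepsilon<\gamma$, in one of the games some environment forces $J_t<V^*(s_t)-\varepsilon$ infinitely often with probability at least $1/2$.*

*Proof.* From the initial state $o$, the system moves to $x_1$ or $x_2$. At $x_i$ it stays or moves to an environment state $y_i$ labeled *bad*. These moves pay 0. At $y_i$ the environment either returns to $o$, paying 1, or exits to a sink of its own that is not *bad*. In game $G_i$, the exit from $y_i$ and its sink pay 0, while the other exit and its sink pay 1 per step.

In $G_i$ we have $V^*(x_i)=0$ and $V^*(x_{3-i})\ge\gamma$. Heading for $x_i$ and staying there is winning and eventually optimal from every state, so $g\equiv0$.

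If the environment never exits, the play has the same law in both games. It almost surely settles in $x_1$ or $x_2$, so $J_t\to0$. For some $j$ it settles in $x_j$ with probability at least $1/2$. The claim holds in $G_{3-j}$. ∎

**The Number of Mistakes** The last family shows that $N$ is optimal up to logarithms, and that $m$ cannot be replaced by the number of state-action pairs. It uses perturbed uniform distributions, as does the reward-free lower bound of Jin *et al.* [2020], together with Assouad's method. Here the specification forces the learner to guess the perturbation.

**Proposition 3.** *Let $H\ge2$ and $\varepsilon\le2^{-23}H$, and let $d,M$ be integers with $1\le d\le\min\{M,H\}$. There are an MDP graph with $O(M)$ state-action pairs and $m=\Theta(Md)$ transitions, and a safety formula, with the following property. Every learner that satisfies the formula almost surely has, for some transition probabilities, $\Omega(mH^3/\varepsilon^2)$ steps with $J_t<V^*(s_t)-\varepsilon$, with probability at least $1/8$.*

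*Proof.* Put $\rho=2^{20}\varepsilon/H\le1/8$. The unknown parameter is $\omega\in\{\pm1\}^{M\times d}$. The states are *start*, two bit states $\pm1$, $M$ draw states, $2d$ outcome states $(l,\pm1)$, *pay* and *idle*.

Draw state $i$ has one action, which leads to $(l,x)$ with probability $(1+\rho x\omega_{i,l})/(2d)$. All other moves are deterministic choices:

- from *start* to a bit state;
- from a bit state to a bit state or a draw state;
- from an outcome state to *pay* or *idle*;
- from *pay* or *idle* to itself or to *start*.

Steps taken from *pay* earn 1, and all others earn 0.

The formula prescribes rounds of length $\Lambda=d+\lfloor H\rfloor+3\le4H$. A round visits *start*, any bits $x_1,\dots,x_d$, the next draw state in cyclic order, and an outcome $(l,x)$. It then spends $\lfloor H\rfloor$ steps in *pay* if $x=x_l$, and in *idle* otherwise. These rules relate positions a bounded distance apart, so they form an LTL safety formula.

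The only free choices are the bits. In a round with draw state $i$, call $x_l$ wrong if it differs from $\omega_{i,l}$. Each wrong bit lowers the probability of payment by $\rho/d$ and does not affect the optimal value of later rounds. Let $Z_t$ be the expected fraction of wrong bits in the next round, given $h_t$ and $\omega$.

The difference $V^*(s_t)-J_t$ is the expected discounted sum of the nonnegative gaps $V^*(s_u)-Q(s_u,a_u,V^*)$. Keeping only the gaps of the next round, and using $\gamma^H\ge1/4$, we get
$$V^*(s_t)-J_t\ge\gamma^{2\Lambda}\lfloor H\rfloor\rho Z_t\ge2^{-17}H\rho Z_t=8\varepsilon Z_t.$$

Draw $\omega$ uniformly, and let $n_0=\lfloor d/(32\rho^2)\rfloor\ge2$. Flipping $\omega_{i,l}$ changes the law of one sample from draw state $i$ by relative entropy $\frac\rho d\ln\frac{1+\rho}{1-\rho}\le4\rho^2/d$. Over the first $Mn_0$ rounds the total is at most $1/8$, so by Pinsker's inequality the total variation distance is at most $1/4$. Each bit in these rounds is therefore wrong with probability at least $3/8$.

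For each of the first $t_1=(Mn_0-1)\Lambda$ steps we thus have $\mathbb EZ_t\ge3/8$, and hence $\Pr(Z_t>1/8)\ge1/4$. The expected number of mistakes among these steps is at least $t_1/4$, so there are at least $t_1/8$ with probability at least $1/8$. The same holds for some fixed $\omega$, and $t_1=\Omega(MdH^3/\varepsilon^2)$. ∎

## 6 Conclusion

We extended PAC learning under almost-sure constraints from DBAs to all ω-regular specifications. The mistake bound is independent of the specification and is optimal up to logarithms among such bounds. The tolerance is the least possible for DBAs in games and for all specifications in MDPs. For general specifications in games, we showed that $V^\circ$ is learnable and that $V^*-g$ is not. We have not shown that $V^\circ$ is the best learnable benchmark in each individual game, and we leave that question open.
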